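# Gradient Descent Can Fail to Fit One Sample in Pyramidal Leaky ReLU Networks with One Wide Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Mondelli proved that gradient descent reaches zero loss at a linear rate when one wide layer is followed by a pyramid of constant widths. Their main example of an activation is a smoothed leaky ReLU. Their initial conditions and their Polyak–Łojasiewicz inequality survive when the smoothing is removed. We prove that their conclusion does not. For a leaky ReLU of any slope in $(0,1)$ and a fixed deep pyramid with LeCun's initialization, gradient descent on a single training sample stalls forever with probability at least $1/4-\delta$. This holds however wide the first layer and however small the step size. With two samples it stalls with probability $1-\delta$, for a number of iterations that grows polynomially with the width.

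## 1 Introduction

Many proofs that gradient descent (GD) minimizes the non-convex loss of a neural network combine two ingredients [15]. A Polyak–Łojasiewicz (PL) inequality keeps the gradient large while the loss is large, and a smoothness estimate turns a large gradient into progress. For piecewise linear activations, a substitute for smoothness is available when the last hidden layer, or every hidden layer, is wide [6, 12].

Nguyen and Mondelli [13] showed that only the first layer needs to be wide if the later widths are non-increasing. The derivative of their activation lies in $[\gamma,1]$ and is $\beta$-Lipschitz. They ask whether the analysis extends to ReLU and name two obstacles: the derivative jumps, and it can vanish. They consider the second more fundamental. The leaky ReLU $\max(\gamma t,t)$ has only the first. Its PL inequality is intact, and local minima with full-rank first-layer features and full-rank later weights are global, by local openness [14]. One might therefore expect small enough steps to succeed.

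**Main contributions.** We show that the jump of the derivative alone destroys global convergence.

- With one sample, GD on all layers stays within 2% of the loss of the zero predictor, or above it, forever. This has probability at least $1/4-\delta$ (Theorem 3.1). All other hypotheses of [13] hold, and every step size allowed there is covered.
- For the smooth activations of [13], no choice of small step size and iteration count works for all $\beta$ (Corollary 3.2).
- With two samples, GD stalls for $\Omega(n_1^{2/5})$ iterations with probability $1-\delta$, where $n_1$ is the first width. The PL inequality of [13] holds at each of these iterations (Theorem 3.3). For a smooth activation, a number of iterations independent of $n_1$ suffices.

**Comparison with related work.** Table 1 lists the closest results. The later reduction of the required widths in [3] keeps the smoothness assumption. Known failures of training have other causes. Deep narrow ReLU networks are constant at initialization [10]. Two-layer leaky ReLU networks can approach bad local minima when their features are degenerate [8]. Scalar linear networks need time exponential in their depth [16]. In our examples the depth is fixed, the features have full rank, and no unit has zero derivative.

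In nonsmooth optimization, Wolfe [18] constructed a function on which steepest descent with exact line search stalls. General theorems for subgradient methods give convergence to Clarke critical points [4], without asserting optimality. We know of no earlier failure result for leaky ReLU networks under the remaining hypotheses of [13].

| | Activation | Wide layers | Outcome |
|---|---|---|---|
| [6] | leaky ReLU | all hidden | convergence |
| [12] | ReLU | last hidden | convergence |
| [13] | smoothed leaky ReLU | first | convergence |
| [10] | ReLU | none | constant at initialization |
| **This paper** | **leaky ReLU** | **first** | **failure despite PL** |

*Table 1: Results on the training of deep networks.*

**Proof techniques.** The wide layer lets GD move the second-layer pre-activation $g\in\mathbb R^2$ much faster than the later weights. We show that a deep random pyramid has a constant sign outside a thin cone of values of $g$. A label of the other sign can be fitted only by travelling along this cone. With high probability, ridges keep GD out of the cone far from the origin, and steep walls eject it near the origin. A potential function then shows that training the later weights never removes this obstruction.

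Several tools are borrowed. The sign symmetry in Lemma A.1 follows Hanin and Nica [7], combined with Wendel's counting argument [17]. Limit theorems for a single input of a deep leaky ReLU network appear in [9]. Lemma A.3 is an instance of the synchronization of random circle maps [1, 11]. Our potential is a discrete variant of the balancedness identity of [5]. We prove everything we use.

## 2 Problem Setup

Fix $\gamma\in(0,1)$ and let $\sigma(t)=\max(\gamma t,t)$ act componentwise. The data are $X\in\mathbb R^{N\times d}$, with nonzero rows, and $y\in\mathbb R^N$. As in [13], the network has weights $\theta=(W_l)_{l=1}^L$ and no biases:
$$F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\quad(l<L),\qquad f=F_{L-1}W_L,\qquad \Phi(\theta)=\tfrac12|f-y|^2 .$$
Here $W_l\in\mathbb R^{n_{l-1}\times n_l}$ and $n_0=d$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. LeCun's initialization draws the entries of $W_l^0$ independently from $\mathcal N(0,1/n_{l-1})$.

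GD is the iteration $\theta_{k+1}=\theta_k-\eta_k\nabla\Phi(\theta_k)$. If a pre-activation vanishes, $\nabla\Phi$ denotes any limit of gradients at points where none does. For fixed step sizes this case almost surely never occurs (Appendix B.3).

**Assumption 2.1 (Topology).** The layer of width $n_1$ is followed by $M\ge 8$ layers of width 2, and then by $m+1$ layers of width 1. Thus $L=M+m+2$.

If $g\in\mathbb R^2$ is the pre-activation of a sample at layer 2, its output is $\chi(h_A(g))$, where
$$h_A(g)=W_{M+2}^T\,\sigma(\cdots\sigma(W_3^T\sigma(g))),\qquad \chi(t)=a_m\sigma(\cdots a_1\sigma(t)).$$
Here $A=(W_3,\dots,W_{M+2})$ and $a_i=W_{M+2+i}$. For $m=0$, $\chi$ is the identity.

**Assumption 2.2 (Step sizes).** For a given $\epsilon_0>0$, and with Lipschitz constants taken at initialization,
$$0<\eta_k\le\eta_{\max}:=\frac{10^{-4}}{\|XW_1^0\|_F^2\,\mathrm{Lip}(h_A)^2\,\mathrm{Lip}(\chi)^2},\qquad \eta_{k+1}\ge(1-\epsilon_0)\eta_k .$$

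This includes every constant step size up to $\eta_{\max}$. It also includes schedules such as $\eta/(k+k_0)$ and $\eta/\sqrt{k+k_0}$ with large $k_0$.

Let $U$ be a composition of linear maps and copies of $\sigma$, and let $u\ne0$. We write $\partial U(u)$ for the finite set of Jacobians that the chain rule produces when each vanishing pre-activation is given slope $\gamma$ or $1$. Every $P\in\partial U(u)$ satisfies $Pu=U(u)$.

Nonzero pre-activations keep their signs under small perturbations. Hence a strict inequality that holds for all $P\in\partial U(u)$ and all $u$ in a compact set survives a small change of the weights. We call this *openness*.

## 3 Main Results

Our main theorem concerns a single sample. It is proved in Section 4.

**Theorem 3.1.** Fix $\gamma\in(0,1)$ and $\delta>0$. For every sufficiently large $M$ there are $\epsilon_0>0$ and $m_0$ with the following property. Let $m\ge m_0$, let the data be any one sample $(x,y)$ with $x\neq0$ and $y\ne0$, and let $n_1$ be sufficiently large. With probability at least $1/4-\delta$ over LeCun's initialization, all step sizes satisfying Assumption 2.2 give
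$$\Phi(\theta_k)\ge0.49\,y^2\qquad\text{for all }k\ge0 .$$
If the step size is constant, the output tends to $0$.

The long scalar chain only serves to supply one small weight. If $m=1$ and the last weight is initialized with a small enough variance, the same proof gives probability $1/2-\delta$.

### 3.1 Smoothness is the only missing hypothesis

Let $\lambda_F=\sigma_{\min}(F_1^0)$ and $G_*=\mathbb E_{w\sim\mathcal N(0,I/d)}[\sigma(Xw)\sigma(Xw)^T]$. For smooth activations, Theorem 3.2 of [13] gives $\Phi(\theta_k)\le(1-\eta\alpha_0)^k\Phi(\theta_0)$, where
$$\alpha_0=4^{1-L}\gamma^{2L-4}\lambda_F^2\prod_{l=3}^L\sigma_{\min}(W_l^0)^2 .$$

With everything except $n_1$ fixed, its initial conditions ask $\lambda_F^2$ and $\lambda_F^3$ to exceed quantities of order $\sqrt{n_1}$ and $1$. Since $\lambda_F^2/n_1\to\lambda_{\min}(G_*)$, they hold with probability tending to one in all our examples.

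Its step size must be less than a quantity $1/Q_0$. For every $\beta\ge0$, the definition of $Q_0$ gives
$$Q_0\ge L^{3/2}(3/2)^{2L-4}\,\|XW_1^0\|_F^2\prod_{l=3}^L\|W_l^0\|^2 .$$
As $L\ge10$, we have $1/Q_0\le\eta_{\max}$.

Let $\sigma_\beta$ be the smoothed leaky ReLU of [13, Eq. (2)], which tends to $\sigma$ as $\beta\to\infty$. The following consequence is proved in Appendix B.3.

**Corollary 3.2.** In the setting of Theorem 3.1 there is $\eta_0>0$ such that, for every constant step size $\eta\le\eta_0$ and every $k$, the network with activation $\sigma_\beta$ satisfies
$$\liminf_{\beta\to\infty}\ \mathbb P\big(\Phi(\theta_k)\ge0.48\,y^2\big)\ge1/4-2\delta .$$

### 3.2 Two samples: Failure with high probability

Call sample $i$ *isolated* if $(G_*)_{ij}=0$ for all $j\ne i$.

**Theorem 3.3.** Fix $\gamma\in(0,1)$ and $\delta>0$, and let $m=0$. For every sufficiently large $M$ there is $\epsilon_0>0$ with the following property. Suppose that $G_*\succ0$, that samples 1 and 2 are isolated, and that $y_1y_2<0$. Let $n_1$ be sufficiently large. With probability at least $1-\delta$ over LeCun's initialization, all step sizes satisfying Assumption 2.2 give
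$$\Phi(\theta_k)\ge0.49\min(y_1^2,y_2^2)\qquad\text{and}\qquad|\nabla\Phi(\theta_k)|^2\ge2\alpha_0\Phi(\theta_k)$$
whenever $\sum_{j<k}\eta_j\le n_1^{-3/5}$.

Such data exist for $N=2$ and every $\gamma$. Indeed, $(G_*)_{12}$ is positive for orthogonal inputs and negative for antipodal ones, so it vanishes at an intermediate angle.

Since $\eta_{\max}$ is of order $1/n_1$, the stall lasts $\Omega(n_1^{2/5})$ iterations. Over this period, the bound of [13] would reduce the loss by a factor $\exp(-\Omega(n_1^{2/5}))$. The proof is in Appendix B.2.

### 3.3 Deep random pyramids contain a trap

Both theorems rest on the following geometry.

**Definition 3.4.** Let $h=\pm h_A$, and let $\Lambda$ be the largest norm of an element of any $\partial h(u)$. We call $h$ a *trap* if there are orthonormal coordinates $(s,t)$ and numbers $\psi\in(0,1/100]$ and $R\ge10\Lambda$ with these properties. First, $h(1,0)=0$, and $h$ is positive at all nonzero points outside the cone $\mathcal C=\{|t|<\psi s\}$. Second, for all $t\in\mathbb R$ and $v=(v_s,v_t)\in\partial h(1,t)$:

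- **(T1)** if $|t|\ge2\psi$, then $|v|<R|t|$;
- **(T2)** if $\psi\le|t|\le2\psi$, then $tv_t<0$;
- **(T3)** if $|t|\le\psi$, then $tv_t<0$ or $|v_t|>100R|t|/\gamma$;
- **(T4)** if $|t|\le2\psi$, then $|v_s|<|v_t|/2$.

Condition (T2) describes the ridges, and (T1) prevents jumps over them far from the origin. Conditions (T3) and (T4) describe the steep walls inside the cone.

**Theorem 3.5.** Fix $\gamma\in(0,1)$ and $\delta>0$. For all sufficiently large $M$, with probability at least $1-\delta$ over LeCun's initialization, $h_A$ or $-h_A$ is a trap with $\psi\le\delta$.

The proof is in Appendix C. We construct a block of layers that creates the ridges, and a deep network contains such a block with high probability. The main work is to show that the random layers below and above the block preserve its effect.

## 4 Proof of Theorem 3.1

When $\pm h_{A^0}$ is a trap, we absorb this fixed sign into the notation $h_A$. For $\tau>0$ define
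$$\mathcal U(\tau)=(\mathbb R^2\setminus\mathcal C)\cup\{(s,t):s-2|t|\le10R\tau\}.$$
These sets increase with $\tau$. The next lemma, proved in Appendix B.1, shows that perturbed gradient steps cannot leave them.

**Lemma 4.1.** Let $h_{A^0}$ be a trap. There are $\epsilon\in(0,1/2)$ and $c_h>0$ such that the following hold whenever $|A-A^0|\le\epsilon$.

1. Outside $\mathcal C$ we have $h_A(g)\ge c_h|g|$. Every $v$ within $\epsilon$ of some $\partial h_A(u)$ satisfies $c_h\le|v|\le2\Lambda$.
2. On $\mathcal U(\tau)$ we have $h_A\ge-11\Lambda^2\tau$. On $\mathcal U(\tau)\cap\mathcal C$ we have $|g|\le11R\tau$.
3. Let $g=|g|u\in\mathcal U(\tau)$ with $|u|=1$, and let $v$ be within $\epsilon$ of $\partial h_A(u)$. Let $\hat\tau\ge\gamma\tau/2$. If $u\notin\mathcal C$, assume also that $\hat\tau\le\tau+h_A(g)/(100\Lambda^2)$. Then $g-\hat\tau v\in\mathcal U((1-\epsilon)\tau)$.

To use the lemma forever, we must keep $A$ near $A^0$. The path-length argument of [13] is unavailable because the loss does not decay. We instead charge all motion of $A$ to the decrease of the smallest scalar weight.

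**Proposition 4.2.** Let $N=1$, $y\ne0$ and $m\ge1$, and let $h=h_{A^0}$ be a trap with $\Lambda=\mathrm{Lip}(h)$. Suppose that the initial output, as a function of $g$, equals $-\mathrm{sgn}(y)\,c_\pm h(g)$ on $\{\pm h\ge0\}$, with $c_-\ge\gamma c_+>0$.

There is $a_*>0$, depending only on the trap and $\gamma$, with the following property. Assume
$$\min_i|a_i^0|\le a_*,\qquad g_0\notin\mathcal C,\qquad |g_0|\le b,\qquad\|W_2^0\|_F\le b .$$
Assume also that $\mu=|XW_1^0|^2$ exceeds a threshold determined by the trap, $\gamma$, $a^0$, $x$, $y$ and $b$. Then the conclusions of Theorem 3.1 hold with $\epsilon_0=\epsilon/2$.

**Proof.** Changing the signs of $f$ and $y$ together, we may assume $y<0$. We omit the iteration index and use a prime for the next iterate. Put
$$z=W_1^Tx,\quad\phi=\sigma(z),\quad g=W_2^T\phi,\quad h=h_A(g),\quad r=f-y,\quad\pi=\prod_i|a_i| .$$
While the $a_i$ keep their signs, $c_+$ and $c_-$ are fixed multiples of $\pi$, each at most $\pi$.

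The gradient uses a slope $c\in\{c_+,c_-\}$ and a vector $v\in\partial h_A(u)$, where $g=|g|u$ and $|u|=1$. Moreover $c=c_+$ if $h_A(u)>0$. By our convention on limits, this also holds when $g=0$, for some $u$. Define
$$\omega=\eta cr,\qquad\hat\tau=\omega|\phi|^2,\qquad\tau=\eta|\phi|^2c_+|y| .$$
Let $D$ be the diagonal matrix of first-layer slopes. The updates are
$$W_2'=W_2-\omega\phi v^T,\quad z'=z-\omega|x|^2DW_2v,\quad a_i'=a_i-\frac{\omega h}{a_i},\quad|A'-A|\le C_h|\omega||g|. \tag{1}$$
Here $C_h$ depends only on the trap, as long as $|A-A^0|\le\epsilon$.

Let $C_0=2\mu\eta_{\max}|y|$, which does not depend on $\mu$, and let $C_1=\max(b/\pi_0,\,22RC_0,\,16\Lambda^2C_0/c_h)$. We prove by induction that
$$\begin{cases}
g\in\mathcal U(\tau),\qquad |g|\le C_1\pi,\\
0<a_i/a_i^0\le2^{1/m}\quad\text{for all } i,\\
|A-A^0|\le\epsilon,\qquad\|W_2\|_F^2\le b^2+1,\qquad\mu/2\le|z|^2\le2\mu .
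\end{cases}\tag{2}$$
This holds initially. Assume it up to the current step. Constants in $O(\cdot)$ do not depend on $\mu$, $n_1$, the iteration or the step sizes.

*The residual.* By (2), $\eta|\phi|^2\max(c_+,c_-)^2\Lambda^2\le8\cdot10^{-4}$. Part 2 of Lemma 4.1 gives $f\ge-0.0088|y|$, so
$$r\ge0.99|y|,\qquad\hat\tau\ge\gamma\tau/2 .\tag{3}$$
If $u\notin\mathcal C$, then $\hat\tau=\tau+\eta|\phi|^2c_+^2h\le\tau+h/(100\Lambda^2)$. In all cases,
$$\tau\le C_0\pi,\qquad\hat\tau\le C_0\pi+|g|/(100\Lambda)=O(\pi).\tag{4}$$

*The trapping region.* We have $\omega=O(\hat\tau/\mu)$, $h=O(\pi)$ and $\pi=O(|a_i|)$. Hence (1) gives
$$a_i'/a_i=1+O\big(\hat\tau/(\mu\pi)\big),\quad\pi'=\pi+O(\hat\tau/\mu),\quad|\phi'-\phi|=O(\hat\tau/\mu),\quad\|W_2'\|=O(1).$$
In particular, for large $\mu$ the $a_i$ keep their signs and $\tau'\ge(1-\epsilon)\tau$. Furthermore,
$$g'=g-\hat\tau v+W_2'^T(\phi'-\phi)=g-\hat\tau\big(v+O(1/\mu)\big).\tag{5}$$
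Part 3 of Lemma 4.1 gives $g'\in\mathcal U(\tau')$.

*The size of $g$.* If $|g|\le C_1\pi/2$, then (4) gives $|g'|\le1.02|g|+2\Lambda C_0\pi\le C_1\pi'$.

Otherwise $|g|>11R\tau$, so $g\notin\mathcal C$ and $h\ge c_h|g|\ge8\Lambda^2\tau$. Thus $4\Lambda^2\hat\tau\le0.54h$. Using $\langle v,g\rangle=h$ in (5), we get $|g'|^2\le|g|^2-\hat\tau h$. Therefore
$$|g'|\le|g|-c_h\hat\tau/2\le C_1\pi-c_h\hat\tau/2\le C_1\pi' .$$

*The potential.* Let $\zeta=\gamma c_h^2/(176\Lambda^2)$ and $E_i=a_i^2-(1-\zeta)|g|^2/|\phi|^2$. Put $\Delta=\omega(|g|+\hat\tau)$. From (1) and (5),
$$a_i'^2-a_i^2=-2\omega h+O(\Delta/\mu),\qquad
\frac{|g'|^2}{|\phi'|^2}-\frac{|g|^2}{|\phi|^2}=-2\omega h+\omega\hat\tau|v|^2+O(\Delta/\mu).$$
Consequently,
$$E_i'-E_i=-\omega\big[2\zeta h+(1-\zeta)\hat\tau|v|^2\big]+O(\Delta/\mu).$$

Outside $\mathcal C$, the bracket is at least $2\zeta c_h|g|+c_h^2\hat\tau/2$. Inside $\mathcal C$, we have $h\ge-22\Lambda^2\hat\tau/\gamma$, so the bracket is at least $c_h^2\hat\tau/4$, and also $|g|\le22R\hat\tau/\gamma$. In both cases $E_i'-E_i\le-\nu\Delta$ for large $\mu$, where $\nu>0$ depends only on the trap and $\gamma$.

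Let $S$ be the sum of $\Delta$ over all steps so far, including this one. Summing gives
$$a_i'^2+\nu S\le(a_i^0)^2+O(1/\mu)\qquad\text{for every }i.\tag{6}$$
This proves the second line of (2). For the smallest $|a_i^0|$ it gives $S\le2a_*^2/\nu$.

*The other weights.* Since $z^TDW_2v=\langle g,v\rangle=h$, the updates (1) give
$$\|W_2'\|_F^2-\|W_2\|_F^2=-2\omega h+\omega\hat\tau|v|^2,\qquad|z'|^2-|z|^2=-2|x|^2\omega h+O(\omega^2).$$
Summing, we obtain
$$|A'-A^0|\le C_hS,\qquad \|W_2'\|_F^2\le b^2+4(\Lambda+\Lambda^2)S,\qquad |z'|^2=\mu+O(S).$$
The last line of (2) follows if $a_*$ is small in terms of the trap and $\gamma$, and $\mu$ is large. This closes the induction, and (3) gives $\Phi\ge0.49y^2$.

Finally, (6) implies $\sum_k\hat\tau_k^2<\infty$. For a constant step size, (3) then forces $\pi_k\to0$. Hence $g_k\to0$ and $f_k\to0$. ∎

**Proof of Theorem 3.1.** Take $M$ from Theorem 3.5. Almost surely $\Lambda=\mathrm{Lip}(h_{A^0})$ (Appendix A).

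Negating $W_{M+2}^0$ preserves the law and the event that a trap exists, and it exchanges the absolute slopes $c_+$ and $c_-$. Negating $a_m^0$ preserves the law and both slopes, and it negates the output. So with probability at least $(1-\delta)/4$ there is a trap with $c_-\ge c_+$ and with the sign required in Proposition 4.2.

We now discard a bounded number of events, each of probability at most $\delta$.

- Choose deterministic $\epsilon_0,\bar a>0$ below the random numbers $\epsilon/2$ and $a_*$, outside such an event.
- Choose $m_0$ so that $\min_i|a_i^0|\le\bar a$, outside such an event.
- Given $W_1^0$ and $A^0$, the vector $g_0$ is an isotropic Gaussian, so $\mathbb P(g_0\in\mathcal C)\le\delta$.
- The second moments of $|g_0|$ and $\|W_2^0\|_F$ are bounded in $n_1$, which provides $b$.
- As $n_1\to\infty$, $\mu\to\infty$ in probability, while the law of its threshold does not depend on $n_1$.

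Proposition 4.2 applies, and rescaling $\delta$ finishes the proof. For $m=1$ the condition $c_-\ge\gamma c_+$ always holds, which gives the variant with probability $1/2-\delta$. ∎

## 5 Concluding Remarks

The Lipschitz condition on $\sigma'$ cannot be removed from the theorem of [13], even for one sample and an arbitrarily wide first layer. The depth in our examples depends only on $\gamma$ and $\delta$, but we have not quantified it, and our proof makes it very large. We do not cover step sizes above $\eta_{\max}$. Three questions remain.

- Does Theorem 3.3 hold for every data set with labels of both signs?
- Does Theorem 3.5 have an analogue for every constant width, or with biases?
- Is the step size of order $1/\beta$ in [13] optimal? Corollary 3.2 shows only that some dependence on $\beta$ is needed.

# Appendix

## A Mathematical Tools

Let $A_1,A_2,\dots$ be independent $2\times2$ matrices with i.i.d. $\mathcal N(0,1/2)$ entries. Juxtaposition denotes composition, and
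$$U_n=A_n\sigma A_{n-1}\cdots\sigma A_1 .$$
Then $h_{A^0}$ has the law of $e_1^TU_M\sigma$.

Almost surely $U_n$ is a positively homogeneous homeomorphism of the plane. Each copy of $\sigma$ contributes four rays on which a pre-activation vanishes, so $U_n$ has at most $4n$ linear pieces. By rotation invariance of each $A_j$, these rays are almost surely distinct. Hence every element of $\partial U_n(u)$ is the Jacobian of a piece. The same holds for the other compositions below.

Let $\Pi_n=A_nD_{n-1}\cdots D_1A_1$, where the $D_j$ are independent uniform diagonal matrices with entries in $\{\gamma,1\}$. Its law is invariant under transposition and under rotations on either side.

We often use the following fact. If the law of a nonzero matrix $\Pi$ is invariant under rotations on the right and $b\ne0$ is fixed, then
$$\mathbb P\big(|\Pi b|<\varepsilon\|\Pi\||b|\big)\le\varepsilon .\tag{7}$$
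Indeed, $|\Pi b|\ge\|\Pi\||b||\cos\alpha|$ for a uniform angle $\alpha$.

**Lemma A.1.** For fixed $p\ne0$, the Jacobians of $U_n$ at $p$ and at $U_n^{-1}(p)$ both have the law of $\Pi_n$. For a Borel set $E$, the probability that some piece of $U_n$ has its Jacobian in $E$ is at most $4n\,\mathbb P(\Pi_n\in E)$.

**Proof.** Fix a pattern $(D_1,\dots,D_{n-1})$ and let $J=A_nD_{n-1}\cdots D_1A_1$. The network has this pattern at $u$ exactly when the $2(n-1)$ coordinates of the vectors $A_jD_{j-1}\cdots D_1A_1u$, $j<n$, have the prescribed signs.

Replace $A_j$ by $S_jA_jS_{j-1}$, where $S_0=S_n=I$ and the other $S_j$ are independent uniform diagonal sign matrices. This preserves the law of the weights and the value of $J$. It multiplies those coordinates by independent uniform signs.

So, given $J$, the pattern occurs at $p$ with probability $4^{1-n}$, and likewise at $J^{-1}p$. The coordinates are linear forms on the plane, so they realize at most $4n$ sign vectors. Hence the pattern occurs somewhere with conditional probability at most $4n\cdot4^{1-n}$. Sum over all patterns. ∎

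Let $\mathrm{dis}(U)$ be the ratio of the largest to the smallest operator norm among the Jacobians of the pieces of $U$.

**Lemma A.2.** For every $\varepsilon>0$, the probabilities that $\mathrm{dis}(U_n)>e^{\varepsilon n}$ and that $\mathrm{dis}(e_1^TU_n)>e^{\varepsilon n}$ decay exponentially in $n$. In particular, $\sum_n\mathbb P(\mathrm{dis}(U_n)>Ce^{\varepsilon n})\to0$ as $C\to\infty$.

**Proof.** The law of $|D_jA_jb|/|b|$ does not depend on $b$. So for a unit vector $p$, $\log|\Pi_np|$ is a sum of $n-1$ i.i.d. terms and one further term. Each has a moment generating function that is finite near zero.

By Chernoff's bound, this sum is within $\varepsilon n/3$ of $\lambda n$ except with exponentially small probability, for a constant $\lambda$. Now use $|\Pi_ne_1|\le\|\Pi_n\|\le|\Pi_ne_1|+|\Pi_ne_2|$, invariance under transposition, and Lemma A.1. The last claim follows by dominated convergence. ∎

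Our maps act on the circle of directions. Let $\Psi(\ell)=\sqrt{\ell(2\pi-\ell)}$.

**Lemma A.3.** There is $\rho=\rho(\gamma)\in(0,1)$ such that:

1. for fixed $p,p'$ at angle $\ell$, the probability that $U_np$ and $U_np'$ do not share an open quadrant is at most $\rho^{n-1}\Psi(\ell)$;
2. $\mathbb E\big[(\|\Pi_n\|\|\Pi_n^{-1}\|)^{-1/2}\big]\le\rho^{n-1}$.

**Proof.** Let $I$ be an arc of length $\ell\in(0,2\pi)$ in a uniformly random position. Its image under any circle homeomorphism has expected length $\ell$, because each point is covered with probability $\ell/2\pi$. By Jensen's inequality, the homeomorphism does not increase the expectation of $\Psi$.

For the map $\sigma$, consider the continuous function $\ell\mapsto\mathbb E\Psi(|\sigma I|)/\Psi(\ell)$. It equals 1 only if $|\sigma I|=\ell$ in every position, that is, only if $\sigma$ commutes with rotation by $\ell$ on the circle. This is impossible, because the directions that $\sigma$ turns counterclockwise form exactly one quadrant.

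As $\ell\to0$ or $2\pi$, the ratio tends to the mean of the square root of the angular derivative of $\sigma$. That derivative is non-constant with mean 1, so the limit is less than 1. Hence the ratio has a supremum $\rho<1$.

By rotation invariance, each factor of $U_n$ may be regarded as acting on a uniformly positioned arc. So the image of a fixed arc has a length $\ell_n$ with $\mathbb E\Psi(\ell_n)\le\rho^{n-1}\Psi(\ell)$.

Given $\ell_n$, the endpoints fail to share an open quadrant with probability at most $\min(\ell_n,2\pi-\ell_n)\le\Psi(\ell_n)$. This proves part 1. For part 2, shrink the arc to a unit vector $p$ with Jacobian $J$. Then
$$\ell_n/\ell\to|\det J|/|Jp|^2\ge(\|J\|\|J^{-1}\|)^{-1}.$$
Apply Fatou's lemma and Lemma A.1. ∎

## B Proofs for the Dynamics

### B.1 Proof of Lemma 4.1

Write $h=h_{A^0}$. Suppose $h(1,t)<0$, say with $0<t<\psi$. Since $h(1,\psi)>0$, some $\bar t\in(t,\psi)$ has $v_t>0$. Then (T3) gives $t<\bar t<\Lambda/(100R)$. The case $t<0$ is symmetric, so $h(1,t)\ge-\Lambda^2/(100R)$ for all $t$.

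Let $\varrho(g)$ be the distance from $g$ to the nonnegative $s$-axis. Then $h\le\Lambda\varrho$. No element of any $\partial h(u)$ is zero, by (T4) inside $\mathcal C$ and by $\langle v,u\rangle=h(u)>0$ outside.

By openness, for small $\epsilon$ and $c_h$, part 1 holds and (T1)–(T4) hold for every $v$ within $\epsilon$ of $\partial h_A(1,t)$. For $|t|\ge1$, (T1) follows from $2\Lambda<R$. We may also assume that $h_A(1,t)\ge-\Lambda^2/R$, and that $h_A\le2\Lambda\varrho$ outside $\mathcal C$.

On $\mathcal U(\tau)\cap\mathcal C$ we have $(1-2\psi)s\le10R\tau$. This gives part 2.

For part 3, write $g=(s,t)$ and $g'=g-\hat\tau v=(s',t')$. There are three cases.

*Case 1: $u\in\mathcal C$.* Here $s\le11R\tau$. If $tv_t\le0$, then $|t'|=|t|+\hat\tau|v_t|$. Otherwise (T3) gives
$$\hat\tau|v_t|\ge\frac{\gamma\tau}{2}\cdot\frac{100R|t|}{\gamma s}\ge4|t| .$$
Either way $|t'|\ge|t|+\hat\tau|v_t|/2$. By (T4),
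$$s'-2|t'|\le s-2|t|-\hat\tau|v_t|/2\le10R\tau-\gamma c_h\tau/8 .$$
This is at most $10R(1-\epsilon)\tau$ after decreasing $\epsilon$.

*Case 2: $\psi u_s\le|u_t|\le2\psi u_s$.* By (T2) and (T4), $|t|$ increases by $\hat\tau|v_t|$ and $s$ increases by less. So $|t'|-\psi s'\ge|t|-\psi s\ge0$, and $g'\notin\mathcal C$.

*Case 3: all other $u$.* The distance from $g$ to $\mathcal C$ is at least $\varrho/3$, while $|g'-g|\le\tau|v|+\varrho/25$. Suppose $g'\in\mathcal C$. Then $\varrho\le4\tau|v|$, and so $|g'-g|\le2\tau|v|\le R\tau$. If $s>0$, then (T1) gives $|v|<R\varrho/s$, whence $s\le4R\tau$. In any case $s'\le5R\tau\le10R(1-\epsilon)\tau$. ∎

### B.2 Proof of Theorem 3.3

Write $n=n_1$, $G=F_1W_2$ and $r=f-y$. Choose $M$ and $\epsilon_0$ as in Section 4. After a common change of sign, $h_{A^0}$ is a trap and $y_i<0$ for some $i\in\{1,2\}$.

Outside events of probability $O(\delta)$, the row $g_i^0$ of $G^0$ is not in $\mathcal C$. By Chebyshev's inequality we may also assume, for a constant $b$, that
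$$\|F_1^0F_1^{0T}-nG_*\|\le b\sqrt n,\qquad\|W_2^0\|_F\le b,\qquad\|G^0\|_F\le b .$$
Constants below depend on $A^0,X,y,b$. The law of $A^0$ does not depend on $n$, so we may take $n$ large relative to them. Since $\|XW_1^0\|_F^2\ge\|F_1^0\|^2$, we then have $\eta_kn\|G_*\|\Lambda^2\le2\cdot10^{-4}$.

Put $E=\mathrm{tr}(G^TG_*^{-1}G)$, $T_k=n\sum_{j<k}\eta_j$ and $\tau_k=\eta_kn(G_*)_{ii}|y_i|$. We show by induction that, while $T_k\le n^{2/5}$,
$$|\theta_k-\theta_0|\le\epsilon,\qquad g_i^k\in\mathcal U(\tau_k),\qquad E_k+n\sum_{j<k}\eta_j|r^j|^2\le E_0+(2|y|+1)^2T_k .\tag{8}$$

Assume (8) up to step $k$. Then $\|G\|$ and $|r|$ are $O(n^{1/5})$, and $F_1F_1^T=nG_*+O(\sqrt n)$. Let $\Gamma$ have rows $r_jv_j^T$, where $v_j$ is the gradient of $h_A$ used for sample $j$. The updates satisfy
$$W_2'=W_2-\eta F_1^T\Gamma,\qquad\|W_1'-W_1\|_F=O(\eta|r|),\qquad|A'-A|=O(\eta|r|\|G\|).\tag{9}$$
Therefore
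$$G'=G-\eta F_1F_1^T\Gamma+(F_1'-F_1)W_2'=G-\eta n(G_*\Gamma+\mathcal E),\qquad\|\mathcal E\|=O(|r|/\sqrt n).$$

Since $\mathrm{tr}(G^T\Gamma)=\langle r,f\rangle=|r|^2+\langle r,y\rangle$, expanding $E'$ gives
$$E'-E\le\eta n\big[-2|r|^2+2|y||r|+O(n^{-3/10})|r|+0.01|r|^2\big]\le\eta n\big[(2|y|+1)^2-|r|^2\big].$$
This proves the third claim of (8) at step $k+1$.

If $T_{k+1}\le n^{2/5}$, it follows that $\sum_{j\le k}\eta_j|r^j|=O(n^{-3/5})$. Summing (9) gives $|\theta_{k+1}-\theta_0|=O(n^{-1/10})$, which proves the first claim.

Part 2 of Lemma 4.1 gives $r_i\ge0.99|y_i|$. As sample $i$ is isolated,
$$g_i'=g_i-\hat\tau\big(v_i+O(n^{-3/10})\big),\qquad\hat\tau=\eta n(G_*)_{ii}r_i=\tau+\eta n(G_*)_{ii}h_A(g_i).$$
Part 3 of the lemma proves the second claim. This closes the induction and gives $\Phi\ge0.49y_i^2$.

Finally, $|\theta_k-\theta_0|=O(n^{-1/10})$ keeps the smallest singular values of $F_1,W_3,\dots,W_L$ above half their initial values. The PL inequality follows from $\|F_1^T\Gamma\|_F\ge\sigma_{\min}(F_1)\|\Gamma\|_F$ and $|v_j|\ge\gamma^{L-2}\prod_{l\ge3}\sigma_{\min}(W_l)$. Rescale $\delta$ to conclude. ∎

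### B.3 Proof of Corollary 3.2

We first use a standard null-set argument (compare [2]). For a fixed activation pattern, every pre-activation is a nonzero polynomial in $\theta$, and the GD update is a polynomial map. Its Jacobian at $\theta=0$ is the identity, because the output is homogeneous of degree $L\ge3$. So its Jacobian determinant vanishes only on a null set, and preimages of null sets are null. Thus, for fixed step sizes, almost surely no iterate has a vanishing pre-activation.

The function $\sigma_\beta$ is a Gaussian smoothing of $\sigma$ at scale $O(1/\beta)$, shifted by $O(1/\beta)$. Hence $\sigma_\beta\to\sigma$ uniformly, and $\sigma_\beta'\to\sigma'$ locally uniformly away from $0$. By induction on $k$, the $k$-th iterate and its loss converge almost surely to those for $\sigma$. Choose $\eta_0$ with $\mathbb P(\eta_{\max}<\eta_0)\le\delta$, and apply Theorem 3.1 and Fatou's lemma. ∎

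## C Proof of Theorem 3.5

We split $h_{A^0}$ into random lower layers $B$, a special block $H$ and random upper layers $T$. In this appendix, $x$ and $z$ denote points of the plane. Let $e=(1,1)/\sqrt2$, let $e^\perp$ be a unit normal, and write $[s,t]=se+te^\perp$.

### C.1 The lower layers

**Lemma C.1.** For every $\delta>0$ there is $C\ge2$ with the following property. Let $l\ge1$, $B=U_l\sigma$ and $u_0=B^{-1}(e)$, and let $J$ be the Jacobian of $B$ at $u_0$. With probability at least $1-\delta$:

- **(B1)** $\partial B(u)=\{J\}$ whenever $\|J\||u-u_0|\le1/C$;
- **(B2)** $\|P\|\le C\|J\|(1+\|J\||u-u_0|)$ for all $u\ne0$ and $P\in\partial B(u)$;
- **(B3)** $|J^Te^\perp|\ge\|J\|/C$ and $\|J\||u_0|\ge\rho^{-l}/C$.

**Proof.** For $1\le j\le l$ write $B=B^j\sigma B_j$. Here $B^j$ contains the last $j$ matrices and has the law of $U_j$, and $B_l$ is the identity. Let $x_j=(B^j)^{-1}(e)$. Let $J^j$ and $J_j$ be the Jacobians of $B^j$ at $x_j$ and of $B_j$ at $u_0$.

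Put $\varepsilon_j=\delta/(100j^2)$. For a suitable $C_0$, with probability at least $1-\delta/2$, the following hold for all $j$:
$$\begin{aligned}
&\mathrm{dist}(x_j,\text{axes})\ge\varepsilon_j|x_j|, &&\|J^j\||x_j|\ge\varepsilon_j^3\rho^{-2(j-1)},\\
&\|J\|\ge\gamma^2\varepsilon_j\|J^j\|\|J_j\|, &&\mathrm{dis}(B^j)\le C_0\rho^{-j}.
\end{aligned}\tag{10}$$

Indeed, $J^j$ has the law of $\Pi_j$ by Lemma A.1, and $x_j=(J^j)^{-1}e$ has a uniform direction. This gives the first bound. The second follows from (7) for $(J^j)^{-1}$, part 2 of Lemma A.3 and Markov's inequality.

The third is immediate for $j=l$. For $j<l$ we have $J_j=\Pi D'$ and $J=J^jD\Pi D'$, with slope matrices $D,D'$. Given $B^j$, the matrix $D$ is fixed and $\Pi$ has the law of $\Pi_{l-j}$, by Lemma A.1. Apply (7) to $\Pi^T$ and the top right singular vector of $J^jD$. The fourth bound is Lemma A.2.

Now fix $u\ne0$. If $B_ju$ and $B_ju_0$ share an open quadrant for every $j$, then $\partial B(u)=\{J\}$. Otherwise take the largest $j$ for which they do not. Then $\partial B_j(u)=\{J_j\}$, so
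$$\|J_j\||u-u_0|\ge\mathrm{dist}(\sigma^{-1}x_j,\text{axes})\ge\varepsilon_j|x_j| .$$
By (10), for every $P\in\partial B(u)$,
$$\|J\||u-u_0|\ge\gamma^2\varepsilon_j^5\rho^{-2(j-1)},\qquad
\|P\|\le\mathrm{dis}(B^j)\|J^j\|\|J_j\|\le\frac{C_0\rho^{-j}}{\gamma^2\varepsilon_j}\|J\| .$$
Since $\varepsilon_j$ decays only polynomially, (B1) and (B2) follow.

Finally, $J=J^lD$ and $|u_0|\ge|x_l|$. So (B3) follows from (7) for $(J^l)^T$ and from (10) with $j=l$. ∎

### C.2 The special block

**Lemma C.2.** For all $C\ge2$ and $\iota\in(0,1)$ there are $C',\psi'>0$ with the following property. Let $\kappa$ be a sufficiently large integer, $w=\gamma^\kappa$, and $\mathcal K=\{[s,t]:|t|<2ws\}$.

There are $n_H\le C'\kappa$ and a non-empty open set $\mathcal O$ of $n_H$-tuples of invertible matrices on which $H=\sigma A_{n_H}\cdots\sigma A_1\sigma$ satisfies the following. Let $\mathcal N$ be the open cone of half-angle $\iota$ about $H(-e)$. For all $x\ne0$ and $P\in\partial H(x)$:

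- **(H1)** if $x\notin\mathcal K$, then $H(x)\in\mathcal N$ and $\|P\|<C'$;
- **(H2)** if $x=[1,t]$ with $|t|\le\psi'$, then $|H(x)|<C'$ and $|\det P|>1/C'$;
- **(H3)** if $x=[1,t]$ with $2w\le|t|\le\psi'$, and $|\xi|\le C$, then $-\mathrm{sgn}(t)P[\xi,1]\in\mathcal N$.

**Proof.** By openness, one example suffices. It is also enough to prove the claims with $\mathcal N$ replaced by the open cone $\mathcal N_0$ of half-angle $\iota/2$ about $e$, because (H1) then gives $\mathcal N_0\subset\mathcal N$.

We take $H=H_*H_w\sigma$. The initial $\sigma$ is a bijection that is the identity on the positive quadrant, so it affects only the constants. With identity matrices between them, $\kappa$ copies of $\sigma$ form the leaky ReLU $\sigma^\kappa$ of slope $w$. For a large constant $K$, define $H_w[s,t]$ by
$$(p_1,p_2)=\sigma^\kappa(s+Kt,\ t/w),\qquad H_w[s,t]=\sigma^\kappa(p_1-2Kwp_2,\ p_1-p_2).$$
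Assume $Kw\le1/4$. Then $H_w$ is a homeomorphism. It maps the cone $\mathcal K_0=\{0\le t/w\le s+Kt\}\subset\mathcal K\cup\{0\}$ linearly onto the cone $\mathcal Q$ spanned by $(1,1)$ and $(1,0)$.

In the coordinates $[s,t]$, the elements of $\partial H_w$ have the form
$$P_w=\begin{pmatrix}d_3d_1&d_3K(d_1-2d_2)\\ d_4d_1&d_4(Kd_1-d_2/w)\end{pmatrix},$$
where $d_1,\dots,d_4\in[w,1]$ are the slopes of $\sigma^\kappa$ at its four arguments, in order. Outside $\mathcal K_0$, either $t<0$ or $p_1<p_2$. So $d_2d_4\le w$, and all entries are at most $2K+1$ in absolute value.

For $s=1$ and $|t|\le1/(10K)$, we have $d_1=d_3=1$ and $|H_w|\le3$. Also $d_4=1$ if $t\le0$, and $d_2=1$ if $t>0$. Hence $|\det P_w|=d_2d_4(1-2Kw)/w\ge1/2$. In this range,
$$P_w=\begin{pmatrix}1&K-2Kw\\1&K-1\end{pmatrix}\ \ (t\le-2w),\qquad
P_w=\begin{pmatrix}1&-K\\w&Kw-1\end{pmatrix}\ \ (t\ge2w).\tag{11}$$

The map $H_*$ depends only on $\iota$ and $\gamma$. It first applies the linear map sending $(1,1)$ and $(1,0)$ to $(-2,1)$ and $(1,-2)$. After this, every nonzero point outside the interior of $\mathcal Q$ has a positive coordinate. By compactness, enough copies of $\sigma$ send all these points into $\{x:x_1+x_2\ge|x|/2\}$. A linear contraction of $e^\perp$ then sends them into $\mathcal N_0$, where a final $\sigma$ acts as the identity. This proves (H1) and (H2).

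No pre-activation of $H_*$ vanishes at $(1,1)$ or $(1,0)$. So $H_*$ is linear on small cones about these two vectors and maps them into $\mathcal N_0$. Take $K$ large, then $\psi'$ small, then $w$ small. By (11), both $H_w[1,t]$ and $-\mathrm{sgn}(t)P_w[\xi,1]$ lie in the first small cone for $t\le-2w$, and in the second for $t\ge2w$. This proves (H3). ∎

### C.3 The upper layers

**Lemma C.3.** For every $\delta>0$ there are $\iota\in(0,1)$ and $C''$ with the following property. Let $n\ge1$ and $T=e_1^TU_n$. Fix a unit vector $p$ and a finite set $\mathcal B$ of nonzero vectors. Let $z_*$ be a direction on which $T$ vanishes. For a direction $z\ne p$, let $\ell(z)$ be the length of the arc from $z$ to $z_*$ that avoids $p$. With probability at least $1-\delta$:

- **(U1)** $T$ is linear and nonzero on the open cone of half-angle $\iota$ about $p$;
- **(U2)** for all $z\neq p$, $\zeta\in\partial T(z)$ and $b\in\mathcal B$,
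$$|\langle\zeta,b\rangle|\ge\frac{\sqrt{\ell(z)}\,|T(p)|\,|b|}{C''|\mathcal B|^2}.$$

**Proof.** If the images of the two edges of the cone share an open quadrant under every $U_j$, then (U1) follows by induction over the layers. By Lemma A.3 this fails with probability at most $\Psi(2\iota)/(1-\rho)$, which is at most $\delta/4$ for small $\iota$.

For $1\le j\le n$, let $I_j$ be the set of directions $z$ such that $U_iz$ and $U_ip$ fail to share an open quadrant for some $i\in[j,n]$. Its complement is the preimage under $U_j$ of an open convex cone. So $I_j$ is an arc that avoids $p$, and it contains $z_*$.

Lemma A.3 gives $\mathbb E|I_j|=O(\rho^j)$. By Markov's inequality, with probability at least $1-\delta/4$ we have $|I_j|\le C_0\rho^{j/2}$ for all $j$. Take $C_0\ge2\pi$ and let $I_0$ be the whole circle.

For $0\le j<n$ write $T=T_jV_j$, where $V_j=\sigma U_j$ and $V_0$ is the identity. Let $\zeta_j=\nabla T_j(V_jp)$. Given $V_j$, its law is rotation invariant by Lemma A.1. The map $V_j$ has at most $4(j+1)$ pieces. For $j\ge1$, the law of its set of Jacobians is invariant under rotations on the right.

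Put $\varepsilon_j=\delta/(100|\mathcal B|(j+1)^3)$. By (7) and a union bound, with probability at least $1-\delta/4$,
$$|\langle\zeta_j,Pb\rangle|\ge\varepsilon_j|\zeta_j||Pb|\ge\varepsilon_j^2|\zeta_j|\|P\||b|$$
for all $j$, all $b\in\mathcal B$ and all Jacobians $P$ of $V_j$.

By Lemma A.2, after enlarging $C_0$, we have $\mathrm{dis}(V_j)\le C_0\rho^{-j/8}$ for all $j$ with probability at least $1-\delta/4$. Since $|T(p)|=|\langle\zeta_j,V_jp\rangle|\le\mathrm{dis}(V_j)|\zeta_j|\|P\|$, we obtain
$$|\langle\zeta_j,Pb\rangle|\ge\varepsilon_j^2\rho^{j/8}|T(p)||b|/C_0 .$$

Given $z$, take the largest $j\le n-1$ with $z\in I_j$. Then $\partial T_j(V_jz)=\{\zeta_j\}$, because either $z\notin I_{j+1}$ or $T_j$ is linear. So every $\zeta\in\partial T(z)$ has the form $P^T\zeta_j$. As $\sqrt{\ell(z)}\le\sqrt{C_0}\,\rho^{j/4}$, (U2) follows. ∎

### C.4 Assembling the trap

Fix $\delta$. Take $C$ from Lemma C.1, $\iota$ and $C''$ from Lemma C.3, and then $C'$ and $\psi'$ from Lemma C.2. We choose $\kappa$ large, and afterwards let $M\to\infty$. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ do not depend on $\kappa$ or $M$.

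*Planting the block.* Among the matrices $A_j$ with $M/2+1\le j<M$, choose $n_b\to\infty$ disjoint blocks of $n_H$ consecutive matrices. The number $Z$ of blocks lying in $\mathcal O$ is binomial, with a success probability $p_0>0$ that does not depend on $M$.

Pick one block uniformly and condition it to lie in $\mathcal O$. The resulting law has density $Z/\mathbb EZ$ with respect to the original one, and
$$\mathbb E|Z/\mathbb EZ-1|\le(n_bp_0)^{-1/2}\to0 .$$
So it suffices to work under this law.

Given the chosen position, $h=THB$ with independent factors, and $B$ has $l\ge M/2$ matrices. Assume (B1)–(B3). They are invariant under positive scaling of $B$, as is the property of being a trap, so we normalize $|u_0|=1$. Then $Q:=\|J\|\ge\rho^{-M/2}/C$. Since $Ju_0=e$, we can orient the unit normal $u_0^\perp$ so that
$$Ju_0^\perp=q[\xi,1],\qquad Q/C\le q\le Q,\qquad|\xi|\le C .$$

Given $B$ and $H$, apply Lemma C.3 with $p=H(-e)/|H(-e)|$. Let $\mathcal B$ consist of the $O(\kappa)$ vectors $P[\xi,1]$, where $P$ ranges over the Jacobians of $H$. By Lemma A.2 we may also assume $\mathrm{dis}(h)\le\rho^{-M/4}$. All of these events hold with probability at least $1-2\delta-o(1)$.

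Divide $T$ by $T(p)$, which selects the sign of $h$. By (U1), $T$ is linear and positive on $\mathcal N$, so its gradient there has norm at most $1/\sin\iota$.

*Coordinates.* By (H1), $h$ is positive at all nonzero points outside $B^{-1}(\mathcal K)$. By (B1), $B(u_0+tu_0^\perp)=[1+q\xi t,\,qt]$ for $|t|\le1/(CQ)$. So for small $w$, all directions in $B^{-1}(\mathcal K)$ are within $O(w/Q)$ of $u_0$.

Place the positive $s$-axis along $(HB)^{-1}(z_*)$, which is one of these directions. Orient the $t$-axis close to $u_0^\perp$. Then $h(1,0)=0$.

Let $\psi=\psi_0/Q$ for a small constant $\psi_0$. For $|t|\le2\psi$, the point $(1,t)$ lies in the ball of (B1). Write $[1,\tilde t\,]$ for the direction of $B(1,t)$. Then
$$\frac{d\tilde t}{dt}=\frac{q}{\langle B(1,t),e\rangle^2}\asymp Q ,$$
and the value $\tilde t_0$ at $t=0$ satisfies $|\tilde t_0|<2w$.

For small $\psi_0$, and then small $w$, it follows that $|\tilde t|\le\psi'$ for $|t|\le2\psi$, and that $|\tilde t|>2w$ for $\psi\le|t|\le2\psi$. In particular $B^{-1}(\mathcal K)\subset\mathcal C$, so $h$ is positive at all nonzero points outside $\mathcal C$. Also $\psi\to0$ as $M\to\infty$.

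*Condition (T1).* For $|t|\ge2\psi$ we have $B(1,t)\notin\mathcal K$. By (B2), (H1) and (U1),
$$|v|=O\big(Q(1+Q|t|)\big)=O(Q^2|t|).$$
So (T1) holds with $R=C_2Q^2$, for a constant $C_2$.

*Condition (T4) and the size of $R$.* We have $\psi\,\mathrm{dis}(h)\to0$. Condition (T1) at $t=2\psi$ gives $\Lambda\le2R\psi\,\mathrm{dis}(h)=o(R)$. For $|t|\le2\psi$,
$$|v_s|=|h(1,t)-tv_t|\le2\Lambda|t|\le4\psi\,\mathrm{dis}(h)|v|=o(|v|).$$
This proves (T4) and $R\ge10\Lambda$. It also shows that, for $|t|\le2\psi$,
$$v_t=(1+o(1))\langle v,u_0^\perp\rangle=(1+o(1))\,q\,\langle\zeta,P[\xi,1]\rangle,\tag{12}$$
where $P\in\partial H([1,\tilde t\,])$ and $\zeta\in\partial T(H[1,\tilde t\,])$.

*Conditions (T2) and (T3).* Suppose first that $|\tilde t|\ge2w$. Then $\tilde t$ has the sign of $t$, and $\zeta$ is the gradient of $T$ on $\mathcal N$. So (H3) and (12) give $tv_t<0$. This proves (T2), and it proves (T3) in this range.

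Suppose now that $|\tilde t|<2w$, so that $Q|t|=O(w)$. By (H2),
$$|P[\xi,1]|\ge\frac{|\det P|\,|1-\xi\tilde t|}{|H[1,\tilde t\,]|}\gtrsim1 .$$
Also by (H2), the direction of $H[1,\tilde t\,]$ moves with speed $|\det P|/|H|^2\gtrsim1$ as $\tilde t$ varies. The motion is monotone and avoids $p$, because $H$ is a homeomorphism and $p$ is the direction of $H(-e)$. Hence
$$\ell(H[1,\tilde t\,])\gtrsim|\tilde t-\tilde t_0|\asymp Q|t| .$$
By (U2) and (12),
$$|v_t|\gtrsim\frac{Q\sqrt{Q|t|}}{\kappa^2}\gtrsim\frac{R|t|}{\kappa^2\sqrt w}.$$
Since $\kappa^2\sqrt w=\kappa^2\gamma^{\kappa/2}\to0$, (T3) holds for $t\ne0$ once $\kappa$ is large. At $t=0$ it follows from (T4).

Thus $h$ is a trap. Rescaling $\delta$ completes the proof of Theorem 3.5. ∎
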